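# The Shared Objective Behind Discount Regularization: Simplifying the Proof of the Equivalence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Discount regularization guards against an inaccurate model by planning with a reduced discount factor. Rathnam et al. (2023) proved that it selects the same optimal policies as mixing every row of the transition matrix with one fixed distribution. Their proof passes through the Bellman optimality equation of an auxiliary MDP with shifted rewards. In this paper, we prove the theorem by regrouping one linear equation. The regrouping shows that the two planners maximize the same real-valued function of the policy, which in each model is a positively weighted sum of state values. The proof needs no optimality equation, greedy policies, or auxiliary MDP. It also relates the two planners on suboptimal policies, and hence on any restricted policy class.

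## 1. Introduction

In reinforcement learning (RL), an agent that has estimated its model from little data often does better by looking less far ahead (Jiang et al., 2015; Amit et al., 2020). Another remedy is to shrink the estimated transitions toward a prior. Rathnam et al. (2023) showed that the two remedies can coincide. Multiplying the discount factor by $1-\epsilon$ yields the same optimal policies as giving weight $\epsilon$ to a next-state distribution shared by all state-action pairs.

In this paper, we give a simpler proof of their theorem, motivated by the following picture. Discounting by $\gamma$ acts like restarting the process with probability $1-\gamma$ at each step. Mixing in a shared distribution adds a second way to restart. Together these make a single restart, with probability $1-(1-\epsilon)\gamma$, from a blend of two distributions. The mixture therefore lowers the discount factor and changes the start distribution. A policy that is best from every state is unaffected by the second change.

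The formal proof is one equation for discounted state visits, Eq. 4. It gives both directions of the equivalence at once, including ties between optimal policies. As a further contribution, it identifies start distributions under which the two planners rank all policies identically.

## 2. Related Works

Rathnam et al. (2021) prove the equivalence for the uniform distribution, and Rathnam et al. (2023) prove it for any shared distribution. Both proofs write the Bellman optimality equation of the mixed model, absorb the shared term into the reward, and discard it as a constant offset. A journal version adds a model-free equivalence (Rathnam et al., 2024). We instead absorb the shared term into the start distribution, where it can be written down without solving either MDP.

Related transformations are much older. The column reduction of Porteus (1975) subtracts from each column of the transition matrix its smallest entry, producing an equivalent process with smaller row sums. The equivalence theorem is a transformation of this kind. Ross (1968) reduces average-cost problems to discounted ones when some state is always reached in one step with probability bounded away from zero; Feinberg and Huang (2017) review its extensions. Pla et al. (2025) use random resets to pass in the opposite direction.

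Our ingredients are classical. Discounted visits and positively weighted values come from the linear programming approach to MDPs (d'Epenoux, 1963; Puterman, 1994, Sec. 6.9). The reading of discounting as restarting is well known (see Gluzman, 2022), as is its link to PageRank (Brin and Page, 1998; Avrachenkov et al., 2026). Replacing a rank-one term by a fixed vector, because the total mass is known, is the step that turns PageRank into a linear system (Langville and Meyer, 2004). Our contribution is to combine these ideas into a proof of the equivalence theorem.

## 3. Background and Notation

**Markov Decision Process.** A finite MDP has states $S$, actions $A$, rewards $R(s,a)$, next-state distributions $T(s,a)$, and a discount factor $0\le\gamma<1$. Distributions and weights are row vectors, values are column vectors, and $\mathbf 1$ is the column of ones. Vector inequalities hold entrywise, and a vector is *positive* if all its entries are strictly positive.

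**Policies and Values.** Policies are stationary. They may be taken deterministic throughout or randomized throughout. A policy $\pi$ has reward vector $R_\pi$, transition matrix $T_\pi$, and value

$$
V^\pi=\sum_{t\ge0}(\gamma T_\pi)^tR_\pi=(I-\gamma T_\pi)^{-1}R_\pi. \tag{1}
$$

It is *optimal* if $V^\pi\ge V^\sigma$ for every policy $\sigma$.

## 4. A Common Objective: Planning as Maximizing a Weighted Sum

We compare the two planners by reducing each to the maximization of one number. In any MDP and for any positive row vector $w$,

$$
\pi\text{ is optimal}\iff \pi\text{ maximizes } wV^\pi. \tag{2}
$$

Indeed, if $\pi^*$ is optimal, then $w(V^{\pi^*}-V^\pi)$ is a sum of nonnegative terms, and it vanishes exactly when $V^\pi=V^{\pi^*}$.

This uses only that an optimal policy exists, which the statement of Rathnam et al. already presupposes. Appendix A proves Eq. 2 in a few lines without that fact, so the paper relies on no outside result about MDPs.

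## 5. Equivalent Objective for Discount Regularization and a Shared Prior

### 5.1 Equivalence Theorem and Proof

**Theorem 1** (Rathnam et al., 2023). *Let $0\le\gamma<1$ and $0<\epsilon\le1$, and let $T_{\rm reg}(s,a)=\mu$ be the same distribution for every $(s,a)$. Consider two finite MDPs that share their states, actions, and rewards:*

- *$M_1$ has transitions $T$ and discount factor $\gamma_p=(1-\epsilon)\gamma$.*
- *$M_2$ has transitions $P=(1-\epsilon)T+\epsilon T_{\rm reg}$ and discount factor $\gamma$.*

*Then a policy is optimal in $M_1$ if and only if it is optimal in $M_2$.*

*Proof.* We show that, with suitable starting weights, (1) each policy has the same discounted state visits in both MDPs, and so (2) both planners maximize the same function.

**(1)** Let $u$ be the uniform distribution on $S$, and set

$$
w=u+\frac{\gamma\epsilon}{1-\gamma}\,\mu. \tag{3}
$$

Fix a policy $\pi$, and let $d=u\sum_{t\ge0}(\gamma P_\pi)^t$ be its discounted visits in $M_2$. Each $uP_\pi^t$ is a distribution, so $d\mathbf 1=1/(1-\gamma)$. Since $\gamma P_\pi=\gamma\epsilon\,\mathbf 1\mu+\gamma_pT_\pi$,

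$$
d\;=\;u+\gamma\, dP_\pi\;=\;w+\gamma_p\, dT_\pi. \tag{4}
$$

Thus also $d=w(I-\gamma_pT_\pi)^{-1}$.

**(2)** Multiply the two expressions for $d$ by $R_\pi$. Writing $V_i^\pi$ for the value in $M_i$, Eq. 1 gives

$$
uV_2^\pi=dR_\pi=wV_1^\pi. \tag{5}
$$

Both $u$ and $w$ are positive and independent of $\pi$. By Eq. 2, the optimal policies of either MDP are exactly the maximizers of this one function of $\pi$. ∎

The proof covers $\epsilon=1$, where $M_1$ is a contextual bandit, with no separate case. As in the original proof, $T_{\rm reg}$ is a transition matrix. Appendix B treats a common row that is not a distribution.

### 5.2 Start Distribution Implied by the Shared Prior

Eq. 5 holds for every policy, and its derivation is valid for every distribution $u$. The entries of $w$ sum to $(1-\gamma_p)/(1-\gamma)$. Normalizing $w$ to a distribution $\rho$ gives

$$
(1-\gamma)\,uV_2^\pi=(1-\gamma_p)\,\rho V_1^\pi,
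\qquad
\rho=\frac{(1-\gamma)u+\gamma\epsilon\mu}{1-\gamma_p}. \tag{6}
$$

Hence $M_2$ started from $u$ and $M_1$ started from $\rho$ rank all policies identically. They have the same best policies within any class, such as the epsilon-greedy policies of Arumugam et al. (2018) or a parametric family.

If $u=\mu$, then $\rho=u$. In particular, when $T_{\rm reg}$ is uniform, the state-averaged values in the two planning models differ only by the factor $(1-\gamma_p)/(1-\gamma)$.

In general the change of weights is needed. Take two states, $\gamma=1/2$, $\epsilon=1$, $\mu=(0,1)$, and uniform $u$. Policies with reward vectors $(2,0)^\top$ and $(0,1)^\top$ have average values $1$ and $1/2$ in $M_1$, but $1$ and $3/2$ in $M_2$.

## 6. Discussion

**Comparison with the Reward-Shift Proof.** At its shortest, the earlier proof observes that $Q_2^*$ solves the optimality equation of $M_1$ once every reward is raised by

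$$
c=\gamma\epsilon\sum_{s'}\mu(s')\max_{a'}Q_2^*(s',a').
$$

Four facts turn this observation into the theorem:

1. The optimal action values satisfy the nonlinear optimality equation.
2. That equation has only one solution, so $Q_2^*$ is the optimal action-value function of the shifted MDP.
3. The optimal policies are exactly the greedy ones.
4. A constant reward shift preserves the optimal policies.

Our proof uses none of the four. It evaluates one policy at a time and introduces no third MDP. The unknown constant $c$ is replaced by the explicit vector in Eq. 3. Starting from the definitions, the earlier route must first develop the theory of the optimality equation, usually by contraction mappings. Ours needs only a geometric series and the paragraph in Appendix A.

**Extension to Infinite Action Spaces.** Neither Eq. 4 nor Appendix A uses finiteness of $A$. For deterministic policies, the theorem therefore holds with any action space. In particular, one MDP has an optimal policy exactly when the other does.

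**Limitations.** The argument needs a single $\epsilon$. With state-action-specific weights, the coefficient of $\mu$ in Eq. 3 becomes $\gamma\sum_s d(s)\epsilon(s,\pi(s))$, which in general depends on the policy. Our detailed comparison is with the proofs of Rathnam et al. (2021, 2023). The descriptions of Porteus (1975) and Rathnam et al. (2024) rest on their abstracts.

## 7. Conclusion

Mixing all transitions with one distribution sends the same discounted mass to that distribution under every policy. Counting this mass as part of the start distribution leaves the original transitions with a smaller discount factor. The two regularized planners thus share an objective, and so they share their optimal policies.

## Appendix A. Common Objective Derivation

We prove Eq. 2 without assuming that an optimal policy exists. The argument is the policy-switching step of Eaton and Zadeh (1962); see also Blackwell (1965).

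An optimal policy clearly maximizes $wV^\pi$. Conversely, let $\pi$ be a maximizer and let $\sigma$ be any policy. Put $U=\max(V^\pi,V^\sigma)$ entrywise. Let $\tau$ act as $\pi$ at states where $V^\pi(s)\ge V^\sigma(s)$, and as $\sigma$ elsewhere. The policy that $\tau$ copies at $s$ has value $U(s)$ there and value at most $U$ everywhere, so its one-step recursion from Eq. 1 gives

$$
U\le R_\tau+\gamma T_\tau U.
$$

The matrix $(I-\gamma T_\tau)^{-1}=\sum_t(\gamma T_\tau)^t$ is nonnegative, so $U\le V^\tau$. Therefore $wU\le wV^\tau\le wV^\pi$. Since $U\ge V^\pi$ and $w$ is positive, $U=V^\pi$. That is, $V^\sigma\le V^\pi$. ∎

## Appendix B. Extension to Other Regularization Matrices

The statement in Rathnam et al. (2023) allows any matrix with identical rows, although their proof takes it to be a transition matrix. The broader reading follows from Theorem 1. Let $\mu$ be any real row for which $P$ is nonnegative with row sums at most one. This includes the zero matrix, and every $\mu$ with negative entries for which $M_2$ is still an MDP.

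By Eq. 1, values depend on the dynamics only through the products $K_1=\gamma_pT$ and $K_2=\gamma P$. These differ by the same row $\gamma\epsilon\mu$ at every $(s,a)$. Their entrywise minimum $K_0$ is therefore nonnegative and satisfies

$$
K_i(s,a)=K_0(s,a)+\nu_i\qquad(i=1,2),
$$

where $\nu_1=\gamma\epsilon\max(-\mu,0)$ and $\nu_2=\gamma\epsilon\max(\mu,0)$. For $i=0,1,2$, all rows of $K_i$ have the same sum $\lambda_i<1$.

Fix $i\in\{1,2\}$. If $\nu_i=0$, then $K_i=K_0$. Otherwise $\lambda_i>\lambda_0$, and we apply Theorem 1 with discount factor $\lambda_i$, mixing weight $1-\lambda_0/\lambda_i$, shared distribution $\nu_i/(\lambda_i-\lambda_0)$, and transitions $K_0/\lambda_0$ (arbitrary if $\lambda_0=0$). In either case, $K_i$ and $K_0$ have the same optimal policies. Hence so do $K_1$ and $K_2$. ∎
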